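# Certifying Superhuman Classifiers by Counting Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

When true labels are hidden, any claim that a classifier beats its human annotators must rest on agreement statistics. Xu, Walder and Xu gave a finite sample certificate for such claims. It uses two assumptions: the annotators are positively correlated, and the model remains informative where their aggregated label is wrong. We give a simpler proof, with the same constants, in which the first assumption disappears. The analysis of annotator pairs through conditional probabilities is replaced by a count: if $r$ annotators label an item correctly, then at least $r^2$ ordered pairs agree on it. With at most four annotators or at most four classes, the count also reduces the proof to a single tail bound, with a smaller failure probability. Separately, we show that the slack parameters of the certificate may be chosen after seeing the data.

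## 1 Introduction

Classifiers are usually scored against labels written by people, and people make mistakes. A fair comparison of a model with its annotators must therefore refer to the true, or *oracle*, labels, which are often unavailable.

Xu, Walder and Xu (2021), abbreviated XWX below, showed that this comparison can be made from observed agreement. Their main result, *Confidence of Out-Performance* (Theorem 7), is a high probability lower bound on the gap between the oracle accuracies of the model and the average annotator. Its proof draws on four preliminary theorems of theirs. The first bounds the agreement of each pair of annotators separately, which requires a correlation assumption on every pair.

In this paper, we treat one item at a time rather than one pair at a time. We obtain *i)* a proof of the whole theorem in a few lines, with no assumption on how the annotators depend on each other, and *ii)* a proof without a union bound for small pools or small label sets. The only outside results used are the inequalities of Jensen and Hoeffding. The proof of the main theorem is complete at the end of Section 3.4.

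## 2 Related Work

The problem, the two agreement statistics and the certificate are due to XWX. A version of their paper appeared at ICLR 2023; our theorem numbers and comparisons refer to the arXiv text of September 2021. We know of no proof other than theirs. Our lower bound for the model is their argument written with joint probabilities, and the use of Hoeffding (1963) with a union bound in Section 3.4 is also theirs. The step we replace is the bound for the annotators.

Bounding an accuracy by the square root of a collision probability is a classical idea. It is closely related to the nearest neighbour analysis of Cover and Hart (1967), and appears in the Bayesian distance bounds of Devijver (1974). Those works deal with posterior class probabilities. We apply the idea to the vote shares of a finite pool, where it holds whatever the joint law of the votes.

## 3 Evaluation Theory

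We fix notation, bound the two oracle accuracies, and then prove the certificate.

### 3.1 Problem Statement

A random item has an oracle label $\ell_\star$, human labels $\ell_1,\dots,\ell_K$, an aggregated label $\ell_{\mathcal G}$ and a model label $\ell_{\mathcal M}$. The aggregation rule is arbitrary. Writing $[\cdot]$ for an indicator, let

$$
C=\frac1K\sum_{i=1}^K[\ell_i=\ell_\star],\qquad
A=\frac1{K^2}\sum_{i,j=1}^K[\ell_i=\ell_j],\qquad
Y=[\ell_{\mathcal M}=\ell_{\mathcal G}].
$$

The oracle accuracies of the average human and of the model are

$$
h=\mathbb E[C],\qquad m=\mathbb P(\ell_{\mathcal M}=\ell_\star).
$$

We draw $N$ independent items and denote sample means by a bar. The observed statistics of XWX are

$$
\mathcal U_N=\sqrt{\overline A},\qquad \mathcal L_N=\overline Y.
$$

Our one assumption concerns items on which the aggregated label is wrong. The model must correct the mistake at least as often as it repeats it:

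$$
\mathbb P(\ell_{\mathcal M}=\ell_{\mathcal G},\ \ell_{\mathcal G}\ne\ell_\star)\ \le\ \mathbb P(\ell_{\mathcal M}=\ell_\star,\ \ell_{\mathcal G}\ne\ell_\star). \tag{1}
$$

This is the hypothesis of Theorem 3 of XWX for the incorrect label $\ell_\times=\ell_{\mathcal G}$, which is the instance their proof uses. We return to it in RQ2.

### 3.2 An Upper Bound for the Annotators

**Lemma 1 (Pair Counting).** *On every item, $A\ge C^2$. Consequently $\mathbb E[A]\ge h^2$.*

*Proof.* The $KC$ correct annotators all give the same label, so they form $(KC)^2$ agreeing ordered pairs. Hence $A\ge C^2$, and $\mathbb E[A]\ge\mathbb E[C^2]\ge(\mathbb E[C])^2$. ∎

### 3.3 A Lower Bound for the Model

**Lemma 2 (Model Agreement; XWX).** *Under (1), $\mathbb E[Y]\le m$.*

*Proof.* Add $\mathbb P(\ell_{\mathcal M}=\ell_{\mathcal G}=\ell_\star)$ to both sides of (1). ∎

### 3.4 Finite Sample Certification

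We use Hoeffding's inequality (Hoeffding 1963, Theorem 2) in the following form. Let $\overline X$ be the mean of $N$ independent copies of a variable $X$ with values in an interval of length $w>0$, and let $t\ge0$. Then each of the events $\overline X>\mathbb E[X]+wt$ and $\overline X<\mathbb E[X]-wt$ has probability at most $\exp(-2Nt^2)$.

**Theorem 3 (Confidence of Out-Performance).** *Assume (1). For $t_u,t_l\ge0$, put*

$$
\delta_u=e^{-2Nt_u^2},\qquad \delta_l=e^{-2Nt_l^2},\qquad
\tau=\mathcal L_N-t_l-\sqrt{t_u+\mathcal U_N^2}.
$$

*Then $m-h\ge\tau$ with probability at least $1-\delta_u-\delta_l$.*

*Proof.* Both $A$ and $Y$ lie in $[0,1]$. By Hoeffding's inequality and the two lemmas, outside an event of probability at most $\delta_u+\delta_l$ we have

$$
\mathcal U_N^2+t_u\ge\mathbb E[A]\ge h^2
\qquad\text{and}\qquad
\mathcal L_N-t_l\le\mathbb E[Y]\le m. \tag{2}
$$

Taking square roots in the first inequality and subtracting gives $\tau\le m-h$. ∎

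This contains Theorem 7 of XWX for every number of annotators, classes and samples. Their conditions $\mathcal L_N>\mathcal U_N$ and $\tau\ge0$ single out the samples on which the conclusion favours the model, and are not needed for the proof.

### 3.5 Certification with a Single Tail Bound

Since $A\ge C^2$ holds on each item, we can also subtract before averaging. For small pools or label sets, this removes the union bound and replaces the sum $\delta_u+\delta_l$ by a maximum.

**Theorem 4 (Single Tail Certificate).** *Assume (1), and suppose that there are at most four annotators or at most four classes. Fix $t\ge0$. With probability at least $1-e^{-2Nt^2}$, we have $m-h\ge\tau$ simultaneously for all $t_u,t_l\ge t$ such that $\tau\ge0$.*

*Proof.* The variable $A$ is the sum of the squares of at most four vote shares with total $1$, so $A\ge1/4$. Thus $Z=Y-\sqrt A$ lies in $[-1,1/2]$. Also $\mathbb E[Z]\le m-h$, because $\sqrt A\ge C$ and $\mathbb E[Y]\le m$. By the inequalities of Hoeffding and Jensen, with the stated probability,

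$$
m-h\ \ge\ \overline Z-\tfrac32t\ \ge\ \mathcal L_N-\mathcal U_N-\tfrac32t.
$$

If $\tau\ge0$, then $s=\sqrt{t_u+\mathcal U_N^2}\le1$, and so $t_u=(s-\mathcal U_N)(s+\mathcal U_N)\le2(s-\mathcal U_N)$. Therefore

$$
\tau\le\mathcal L_N-\mathcal U_N-t_l-\tfrac12t_u\le\mathcal L_N-\mathcal U_N-\tfrac32t. \qquad ∎
$$

The size restriction is met by all three real-world benchmarks of XWX: SST-2 and SST-5 have three annotators, and SNLI has three classes.

## 4 Discussion

We compare the result with the original through three research questions (RQ). None of them is needed for the proofs above.

**RQ1: Is counting the original argument in shorter form?** No. XWX prove

$$
\mathbb P(\ell_i=\ell_j)\ge\mathbb P(\ell_i=\ell_\star)\,\mathbb P(\ell_j=\ell_\star)
$$

for each pair and then sum. This inequality can fail where Theorem 3 applies.

Take two classes, a perfect model, and three annotators of whom exactly one, chosen uniformly, errs on each item. For $i\ne j$ the displayed inequality would read $1/3\ge4/9$. Yet $\mathcal L_N=1$ under majority voting and $\mathcal U_N=\sqrt5/3$, so Theorem 3 certifies the model once $N$ is large.

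The example also shows that the diagonal pairs $i=j$ matter. Omitting them gives the approximation $\mathcal U^{(e)}$ used in the experiments of XWX, which here equals $\sqrt{1/3}<2/3=h$. Our results, like their Theorem 7, concern the statistic that includes the diagonal.

**RQ2: Is (1) the right reading of the model assumption?** XWX require

$$
\mathbb P(\ell_{\mathcal M}=\ell_\star\mid\ell_{\mathcal G}\ne\ell_\star)\ge\mathbb P(\ell_{\mathcal M}=\ell_\times\mid\ell_{\mathcal G}\ne\ell_\star)
$$

for every incorrect label $\ell_\times$. Their proof lets $\ell_\times$ vary with the item, which gives (1). The stronger condition tested in their Table 2(b) also implies (1). If $\ell_\times$ ranged only over fixed classes, the theorem would be false, as the following example shows.

Let the classes be $0,\dots,4$, with $\ell_\star=0$, $K=3$ and majority voting. Annotator 3 always answers $0$. With probability $1/10$, so do the other annotators and the model. Otherwise, annotators 1 and 2 give the same uniformly random nonzero class. The model then independently copies them with probability $4/5$ and answers $0$ with probability $1/5$.

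The annotators satisfy the correlation assumption of XWX. Given $\ell_{\mathcal G}\ne0$, the model label is uniform on the five classes, so the fixed-class condition holds. However, $\mathbb E[Y]=0.82$ and $\mathbb E[A]=0.6$. With $t_u=t_l=0.01$ and $N\to\infty$, we get $\tau\to0.81-\sqrt{0.61}>0$ almost surely and $\delta_u+\delta_l\to0$, although $m=0.28<0.4=h$.

**RQ3: May the slacks depend on the data?** The proof of Theorem 3, like that of XWX, treats $t_u$ and $t_l$ as constants. Their two scoring algorithms choose the slacks from the observed margin, which neither proof covers. The next result justifies this for all pools and label sets.

**Proposition 5 (Data-Dependent Slacks).** *Assume (1) and fix $\alpha\in(0,1)$. With probability at least $1-\alpha$, we have $m-h\ge\tau$ simultaneously for all $t_u,t_l\ge0$ with $\delta_u+\delta_l\le\alpha$.*

The proof is in Appendix A. In particular, if $m<h$, the probability that some choice of slacks gives both $\tau\ge0$ and a score $1-\delta_u-\delta_l\ge1-\alpha$ is at most $\alpha$.

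## 5 Conclusions

The certificate of XWX follows from a count of agreeing pairs, a rearrangement of the model assumption, and Hoeffding's inequality. Positive correlation between annotators is unnecessary. The certificate remains valid when the slacks are tuned on the sample, and one tail bound suffices for small pools or label sets.

## Broader Impact

Users of the certificate have one fewer assumption to validate against oracle labels. Assumption (1) still needs care, because a model trained on human labels may repeat systematic human mistakes. The certificate compares the model with the average member of the given pool, and does not show that it beats the best one.

## A Proof Details

**Proof of Proposition 5.** We find one deterministic pair of slacks for which the event (2) implies all the required inequalities.

Decreasing $t_l$ increases $\tau$, so it suffices to consider $\delta_u=x\in(0,\alpha)$ and $\delta_l=z=\alpha-x$. Put $T(x)=\sqrt{\ln(1/x)/(2N)}$, so that $t_u=T(x)$ and $t_l=T(z)$. For $a\ge0$ define

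$$
F_a(x)=T(z)+\sqrt{a+T(x)},\qquad
R_a(x)=\frac{2x\,T(x)\sqrt{a+T(x)}}{z\,T(z)}.
$$

Then $\tau=\mathcal L_N-F_{\mathcal U_N^2}(x)$. Since $T'(x)=-1/(4NxT(x))$, the derivative $F_a'(x)$ has the sign of $R_a(x)-1$.

We first show that $R_a$ is increasing. The elementary bound $\ln(1/x)\ge2(1-x)/(1+x)$ on $(0,1)$, together with $z\le1-x$, gives

$$
\frac1{x\ln(1/x)}\le\frac1{2x}+\frac1{1-x}\le\frac1{2x}+\frac1z.
$$

The same holds with $x$ and $z$ exchanged. Using $T'(x)/T(x)=-1/(2x\ln(1/x))$ and $a\ge0$, we obtain

$$
(\ln R_a)'(x)\ \ge\ \frac1x+\frac1z-\frac{3}{4x\ln(1/x)}-\frac1{2z\ln(1/z)}\ \ge\ \frac1{8x}>0.
$$

Hence any solution of $R_a(x)=1$ minimizes $F_a$ on $(0,\alpha)$.

Now let $a(x)=\max\{h^2-T(x),0\}$. The continuous function

$$
R_{a(x)}(x)=\frac{2x\,T(x)\max\{h,\sqrt{T(x)}\}}{z\,T(z)}
$$

tends to $0$ as $x\to0$ and to $\infty$ as $x\to\alpha$. It therefore equals $1$ at some $x_0$, which does not depend on the sample. Write $a_0=a(x_0)$ and $z_0=\alpha-x_0$. Then $x_0$ minimizes $F_{a_0}$.

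Apply (2) with $t_u=T(x_0)$ and $t_l=T(z_0)$. With probability at least $1-\alpha$, we have $\mathcal U_N^2\ge a_0$ and $T(z_0)\ge\mathcal L_N-m$. On this event, every $x\in(0,\alpha)$ satisfies

$$
F_{\mathcal U_N^2}(x)\ \ge\ F_{a_0}(x)\ \ge\ F_{a_0}(x_0)\ \ge\ T(z_0)+h\ \ge\ \mathcal L_N-m+h,
$$

which says that $\tau\le m-h$. ∎
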